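# Central limit theorems for empirical measures under one-point dependence conditions

Claude

*Autonomous unpublished manuscript*

Let $\{X_t\}$ be a stationary ergodic sequence in a Suslin space, with marginal law $P$ and normalized empirical measure $\nu_n$. Let $b(k)$ be the mean total variation distance from $P$ of the conditional law of the single observation $X_k$ given $X_t$, $t\le0$. We prove that $\nu_n$ converges in law to a Gaussian process, uniformly over any suitably measurable Vapnik-Červonenkis class of sets, if
$$\sum_{r\ge0}\Big(2^r\sum_{k\ge 2^{2^r}}b(k)\Big)^{1/2}<\infty .$$
The sequence need not be strongly mixing. The condition is exact: every nonincreasing bound on $b$ that violates it admits a counterexample on intervals. Thus $b(k)=O(k^{-1}(\log k)^{-\gamma})$ suffices if and only if $\gamma>2$. For absolutely regular sequences and the same classes, we weaken the known condition $\sum\beta(k)<\infty$ to $k\beta(k)\to0$ together with summability of the coefficients of the pairs $(X_0,X_k)$.

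*Key words and phrases.* Empirical measures, Donsker classes, Vapnik-Červonenkis classes, metric entropy with inclusion, stationary sequences, absolute regularity.

## 1. Introduction

Dudley (1978, Theorem 7.1) proved that a Vapnik-Červonenkis class (VCC) satisfying a Suslin measurability condition is a Donsker class for independent observations. For such observations the theorem was later extended to classes of functions (Pollard (1982)) and given rates (Massart (1989), Berthet and Mason (2006); for sharp bounds on finite classes see Chernozhukov, Chetverikov, Kato and Koike (2026)). This paper keeps Dudley's hypothesis on the class and asks how much independence is needed.

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary and $\mathcal F_t:=\sigma(X_s:s\le t)$. For two σ-algebras put
$$\beta(\mathcal U,\mathcal V):=E\operatorname*{ess\,sup}_{V\in\mathcal V}|\Pr(V\mid\mathcal U)-\Pr(V)|.$$
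For $k\ge1$ we have three coefficients $c(k)\le b(k)\le\beta(k)$, namely
$$c(k):=\beta(\sigma(X_0),\sigma(X_k)),\qquad b(k):=\beta(\mathcal F_0,\sigma(X_k)),\qquad \beta(k):=\beta(\mathcal F_0,\sigma(X_t:t\ge k)).$$

The closest earlier results use $\beta(k)$, which measures dependence on the entire future. Arcones and Yu (1994) proved the Donsker property for VCC's when $\beta(k)=O(k^{-\gamma})$ for some $\gamma>1$. Rio (1998) reduced this to $\sum\beta(k)<\infty$, the best general condition known to me. Doukhan, Massart and Rio (1995) gave the corresponding theorem for entropy with inclusion. These papers also cover classes of functions; all comparisons below concern sets.

Our main result uses only the *one-point coefficient* $b(k)$. For a nonnegative sequence $a$ let
$$J(a):=\sum_{r\ge0}\Big(2^r\sum_{k\ge2^{2^r}}a(k)\Big)^{1/2}.\tag{1.1}$$
Theorem 4.1 says that if the sequence is ergodic and $J(b)<\infty$, then every VCC satisfying Dudley's measurability condition is a Donsker class. Independence is the case $b\equiv0$. The theorem applies to sequences with $\beta(k)\equiv1$, and to some that are not strongly mixing. Theorem 5.1 shows that $J<\infty$ cannot be relaxed. In particular, Rio's theorem becomes false if $\beta$ is simply replaced by $b$.

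Section 2 proves inequalities for finite classes. Section 3 shows that, for sets and ergodic sequences, the theorem of Doukhan, Massart and Rio holds with $b$ in place of $\beta$. Sections 4 and 5 contain the main theorem and its converse. Section 6 shows that $k\beta(k)\to0$ and $\sum c(k)<\infty$ also suffice for measurable VCC's. For sets, this strictly extends Rio's theorem.

**DEFINITIONS.** The $X_t$ take values in a Suslin measurable space $(X,\mathcal A)$ and have law $P$. Write $E_t:=E(\cdot\mid\mathcal F_t)$ and
$$S_n(f):=\sum_{t=1}^n(f(X_t)-Pf),\qquad \nu_n(C):=n^{-1/2}S_n(1_C),\qquad d_P(C,D):=P(C\Delta D).$$

A class $\mathcal C\subset\mathcal A$ is *ε-Suslin* if it carries a Suslin measurable structure for which $\{(x,C):x\in C\}$ is product measurable. Countable classes have this property. For such classes the suprema used below are universally measurable (Dudley (1978), Section 3). The *dimension* of a VCC is the largest size of a set all of whose subsets it cuts out.

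We call $\mathcal C$ a *Donsker class* for $\{X_t\}$ if $\nu_n$ converges in law in $l^\infty(\mathcal C)$, in the sense of outer expectations $E^*$, to a centered Gaussian process with bounded, $d_P$-uniformly continuous paths and covariance
$$\sum_{k\in\mathbb Z}\operatorname{Cov}(1_C(X_0),1_D(X_k)).$$
It suffices that the finite-dimensional laws converge, that $(\mathcal C,d_P)$ be totally bounded, and that for every $\varepsilon>0$
$$\lim_{\delta\downarrow0}\limsup_n{\Pr}^*\Big\{\sup_{d_P(C,D)\le\delta}|\nu_n(C)-\nu_n(D)|>\varepsilon\Big\}=0\tag{1.2}$$
(van der Vaart and Wellner (1996), Section 1.5).

We use two published facts about dependent sequences. The first applies here because $P$ is carried by a standard Borel subset of $X$.

**(1.3). LEMMA** (Berbee (1979); see Rio (2017), Chapter 5). *Let $V_1,V_2,\dots$ be identically distributed in a standard Borel space, with $\beta(\sigma(V_1,\dots,V_{i-1}),\sigma(V_i))\le\eta$ for all $i$. On an enlarged probability space there are independent $V_i^*$ with the same law such that $\Pr(V_i^*\ne V_i)\le\eta$ for all $i$.*

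**(1.4). THEOREM** (Dedecker and Rio (2000)). *If $\{X_t\}$ is ergodic, $f$ is bounded and measurable, and $\sum_{k\ge1}E|E_0f(X_k)-Pf|<\infty$, then $n^{-1/2}S_n(f)$ is asymptotically centered normal with variance $\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),f(X_k))$.*

The symmetrization, contraction and Bernstein inequalities are used in their standard forms (Ledoux and Talagrand (1991); van der Vaart and Wellner (1996)). Unless stated otherwise, $K$ is an absolute constant that may change from line to line.

## 2. Finite classes of sets

Let $\mathcal B\subset\mathcal A$ be closed under intersections of two sets. Put
$$B_{t,k}:=\operatorname*{ess\,sup}_{A\in\mathcal B}|E_t1_A(X_{t+k})-P(A)|,\qquad b_{\mathcal B}(k):=EB_{0,k}.$$
Then $b_{\mathcal B}\le b_{\mathcal A}=b$. By Jensen's inequality and stationarity, $b_{\mathcal B}$ is nonincreasing. In Sections 2 and 3 we assume $\sum b_{\mathcal B}(k)<\infty$, and define
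$$\Lambda(\delta):=\delta+\sum_{k\ge1}\min(\delta,b_{\mathcal B}(k)),\qquad q_\delta:=\lceil\Lambda(\delta)/\delta\rceil\le2\Lambda(\delta)/\delta .$$
With $\beta$ in place of $b_{\mathcal B}$, $\Lambda(P(A))$ is the squared norm that Doukhan, Massart and Rio assign to $1_A$. The function $\Lambda$ is continuous, concave and strictly increasing, with $\Lambda(0)=0$.

For $q\ge q_\delta$ we have $q\min(\delta,b_{\mathcal B}(q))<\Lambda(\delta)\le q\delta$, so the minimum is $b_{\mathcal B}(q)$. Hence
$$b_{\mathcal B}(q)\le\Lambda(\delta)/q\le\delta\quad(q\ge q_\delta),\qquad \sum_{k\ge q_\delta}b_{\mathcal B}(k)\le\Lambda(\delta).\tag{2.1}$$

The next lemma takes the place of a coupling of whole blocks, which $b$ cannot provide. Its corrector $G_t$ comes from Gordin's (1969) martingale approximation, and the products $Y_tG_t$ are those considered by Dedecker and Rio (2000).

**(2.2). LEMMA.** *Let $Y_t$ be $\mathcal F_t$-measurable with $|Y_t|\le2$. Let $q\ge1$ be an integer and $0<\lambda\le1/(4q)$. Put*
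$$G_t:=\sum_{k=1}^{q-1}E_tY_{t+k},\qquad V_n:=\sum_{t=1}^n|Y_t|(|Y_t|+|G_t|),\qquad R_n:=\sum_{t=0}^{n-1}|E_tY_{t+q}|.$$
*Then $M_n:=\exp\big(\lambda\sum_{t=1}^nY_t-2\lambda^2V_n-2\lambda R_n\big)$ satisfies $EM_n\le3$.*

PROOF. If $|y|+|g|\le\frac12$, then
$$\log\frac{1+g+y}{1+g}=\int_0^1\frac{y\,ds}{1+g+sy}\ge y-2|y|(|y|+|g|).$$
Apply this with $y=\lambda Y_n$ and $g=\lambda G_n$. Writing $\rho:=E_{n-1}Y_{n-1+q}$, we get
$$M_n(1+\lambda G_n)\le M_{n-1}e^{-2\lambda|\rho|}\big(1+\lambda(Y_n+G_n)\big).$$
Now $E_{n-1}(Y_n+G_n)=G_{n-1}+\rho$. Since $1+\lambda G_{n-1}\ge\frac12$,
$$1+\lambda G_{n-1}+\lambda\rho\le(1+\lambda G_{n-1})e^{2\lambda|\rho|}.$$
So $M_n(1+\lambda G_n)$ is a supermartingale. As $M_0=1$ and $\frac12\le1+\lambda G_t\le\frac32$, the result follows. □

**(2.3). LEMMA.** *Let $H\ge1$ and $\delta>0$. Let $\mathcal H$ consist of at most $e^{2H}$ functions $1_A-1_{A'}$, with $A,A'\in\mathcal B$ and $d_P(A,A')\le3\delta$. If $n\delta^2\ge H\Lambda(\delta)$, then*

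(a) $E\max_{f\in\mathcal H}\sum_{t=1}^n|f|(X_t)\le Kn\delta$;

(b) $E\max_{f\in\mathcal H}|S_n(f)|\le K(nH\Lambda(\delta))^{1/2}$.

PROOF. Write $\Lambda=\Lambda(\delta)$. Let $g=f$ for all $f\in\mathcal H$, or $g=|f|$ for all $f\in\mathcal H$, and put $Y_t=\pm(g(X_t)-Pg)$. Since $|f|=1_A+1_{A'}-2\cdot1_{A\cap A'}$, in both cases
$$|E_tY_{t+k}|\le4B_{t,k},\qquad |Y_t|\le|f|(X_t)+3\delta .$$
Sum the inequality of Lemma 2.2 over $\mathcal H$ and the two signs, and apply Jensen's inequality. For $\lambda\le1/(4q)$ this gives
$$E\max|S_n(g)|\le4H/\lambda+2\lambda E\max V_n+8n\,b_{\mathcal B}(q).\tag{2.4}$$

Let $T$ be the expectation in (a). Take $g=|f|$, $q=q_\delta$ and $\lambda=1/(8q)$. Since $|Y_t|+|G_t|\le2q$, (2.1) and (2.4) give
$$T\le3n\delta+32qH+\tfrac12(T+3n\delta)+8n\delta .$$
Also $qH\le2\Lambda H/\delta\le2n\delta$. This proves (a).

For (b), take $g=f$, $q=\lceil(n\Lambda/H)^{1/2}\rceil$ and $\lambda=1/(4q)$. The hypothesis gives $(n\Lambda/H)^{1/2}\ge\Lambda/\delta\ge1$, so $q\ge q_\delta$. We have
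$$|Y_t|+|G_t|\le2q_\delta+4\sum_{k\ge q_\delta}B_{t,k}.$$
By (a) and (2.1),
$$E\max V_n\le2q_\delta(T+3n\delta)+8n\Lambda\le Kn\Lambda .$$
Thus the right side of (2.4) is at most $K(qH+n\Lambda/q)\le K(nH\Lambda)^{1/2}$. □

## 3. Metric entropy and inclusion

For $x>0$ let $\delta(x):=\Lambda^{-1}(x^2)$. By concavity of $\Lambda$, the ratio $\delta(x)/x$ increases strictly and continuously from $0$ to $\infty$. Let $h:(0,\infty)\to[1,\infty)$ be continuous, nonincreasing and integrable at $0$. There is then a unique $x_n>0$ with
$$n^{1/2}\delta(x_n)=x_nh(x_n),$$
and $x_n\to0$.

**(3.1). PROPOSITION.** *Suppose that for each $x>0$ there is a map $\pi_x:\mathcal C\to\mathcal B$ with at most $\exp(h(x)^2)$ values, such that $d_P(C,\pi_xC)\le\delta(x)$ for all $C$. Suppose also that for every $n$*
$$E^*\sup_{C\in\mathcal C}\sum_{t=1}^n1_{C\Delta\pi_{x_n}C}(X_t)\le Kn\delta(x_n).\tag{3.2}$$
*Then for all $x\ge x_n$,*
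$$E^*\sup_{d_P(C,D)\le\delta(x)}|\nu_n(C)-\nu_n(D)|\le K\int_0^xh(y)\,dy.\tag{3.3}$$
*If in addition $\{X_t\}$ is ergodic, then $\mathcal C$ is a Donsker class.*

PROOF. Let $y_j:=2^jx_n$, and let $m\ge0$ be least with $y_m\ge x$. Then $y_m<2x$. Write $C_j:=\pi_{y_j}C$. For $0\le i\le j\le m$,
$$n^{1/2}\delta(y_j)/y_j\ge h(x_n)\ge h(y_i),$$
so Lemma 2.3 is available with $\delta=\delta(y_j)$ and $H=h(y_i)^2$. It gives
$$E\max_C|\nu_n(C_j)-\nu_n(C_{j-1})|\le Ky_jh(y_{j-1}),\qquad1\le j\le m,$$
and
$$E\max_{d_P(C,D)\le\delta(x)}|\nu_n(C_m)-\nu_n(D_m)|\le Ky_mh(y_m).$$
By (3.2),
$$E^*\sup_C|\nu_n(C)-\nu_n(C_0)|\le Kn^{1/2}\delta(x_n)=Ky_0h(y_0).$$
Adding these bounds yields (3.3), because $\sum_{j\le m}y_jh(y_j)\le2\int_0^{2x}h\le4\int_0^xh$.

Condition (1.2) follows, and $\mathcal C$ is totally bounded. Every $C\in\mathcal C$ is a $d_P$-limit of sets in $\mathcal B$, so
$$E|E_01_C(X_k)-P(C)|\le b_{\mathcal B}(k).$$
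Theorem 1.4, applied to linear combinations of indicators, gives convergence of the finite-dimensional laws. □

**DEFINITION.** Let $N_I(\delta)$ be the least size of a family of sets in $\mathcal B$ such that every $C\in\mathcal C$ satisfies $A\subset C\subset A'$ and $P(A'\setminus A)\le\delta$ for some two members $A,A'$.

**(3.4). THEOREM.** *If $\{X_t\}$ is ergodic, $\sum b_{\mathcal B}(k)<\infty$, and*
$$\int_0^1\big(\log N_I(\Lambda^{-1}(x^2))\big)^{1/2}dx<\infty,$$
*then $\mathcal C$ is a Donsker class.*

PROOF. Put $h_0(x):=1+(\log N_I(\delta(x)))^{1/2}$ and $h(x):=(2/x)\int_{x/2}^xh_0$. Then $h$ is continuous and nonincreasing, and $h_0(x)\le h(x)\le h_0(x/2)$. Let $\pi_xC$ be the lower set $A$ of a pair enclosing $C$ at level $\delta(x)$. Since $C\Delta\pi_xC\subset A'\setminus A$, Lemma 2.3(a) gives (3.2). □

For independent observations and $\mathcal B=\mathcal A$, the integral is that of Dudley's Theorem 5.1. Next we evaluate it for polynomial covering numbers.

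**(3.5). LEMMA.** $\displaystyle\int_0^{\Lambda(1)^{1/2}}\big(\log(e/\delta(x))\big)^{1/2}dx\le K(1+J(b_{\mathcal B}))$.

PROOF. Put $N_r:=2^{2^r}$, $\tau_r:=\sum_{k\ge N_r}b_{\mathcal B}(k)$ and $z_r:=\Lambda(1/N_{r+1})^{1/2}$. Then
$$z_r^2\le N_r/N_{r+1}+\tau_r=N_r^{-1}+\tau_r .$$
On $[z_{r+1},z_r]$ we have $\delta(x)\ge1/N_{r+2}$, so the integrand is at most $K2^{r/2}$. Above $z_0$ it is at most $K$, and $\Lambda(1)\le2+\tau_0$. The integral is therefore at most
$$K(2+\tau_0)^{1/2}+K\sum_r2^{r/2}(N_r^{-1/2}+\tau_r^{1/2}).\qquad\square$$

**(3.6). COROLLARY.** *Let $X=\mathbb R^p$, and let $\mathcal C$ be the class of sets $\prod_{i\le p}(-\infty,u_i]$. If $\{X_t\}$ is ergodic and $J(b_{\mathcal C})<\infty$, then $\mathcal C$ is a Donsker class.*

PROOF. Let $\mathcal B$ consist of the products of open or closed left half-lines, allowing $\emptyset$ and $\mathbb R$. Monotone limits give $b_{\mathcal B}=b_{\mathcal C}$. Using quantiles of the marginals, $N_I(\delta)\le(Kp/\delta)^p$ for $\delta\le1$. Apply Theorem 3.4 and Lemma 3.5. □

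Dedecker and Prieur (2007) and, for $p=1$, Dedecker (2010) proved such theorems with orthant coefficients involving two future observations. They require at least decay $O(k^{-\gamma})$ with $\gamma>1$. For ergodic sequences, Corollary 3.6 needs one future observation and the same logarithmic rate in every dimension.

## 4. Vapnik-Červonenkis classes

We come to the main theorem.

**(4.1). THEOREM.** *Let $\{X_t\}$ be stationary with $J(b)<\infty$, and let $\mathcal C$ be an ε-Suslin VCC of dimension at most $d$, where $d\ge1$. Then for all $n$,*
$$E\sup_{C\in\mathcal C}|\nu_n(C)|\le Kd^{1/2}(1+J(b)).\tag{4.2}$$
*If $\{X_t\}$ is also ergodic, then $\mathcal C$ is a Donsker class.*

We need two combinatorial facts. By the Vapnik-Červonenkis-Sauer lemma, $\mathcal C$ has at most $(em/d)^d$ traces on $m\ge d$ points. By Haussler (1995), for every law $Q$ and $0<\delta\le1$, $\mathcal C$ contains a $\delta$-net for $d_Q$ of size at most
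$$e(d+1)(2e/\delta)^d\le\exp\big(4d\log(e/\delta)\big).\tag{4.3}$$

PROOF OF THEOREM 4.1. Apply Section 3 with $\mathcal B=\mathcal A$ and
$$h(x)^2:=4d\log\big(e/\min(1,\delta(x))\big).$$
By Lemma 3.5, $h$ is integrable at $0$. By (4.3), the maps $\pi_x$ exist and can take their values in $\mathcal C$.

We verify (3.2). Put $\delta:=\delta(x_n)$ and $H:=h(x_n)^2$, so that $n\delta^2=H\Lambda(\delta)$. We may assume $\delta<1$. Let
$$\mathcal D:=\{C\Delta D:C,D\in\mathcal C,\ d_P(C,D)\le\delta\},\qquad q:=q_\delta .$$
Each residue class modulo $q$ in $\{1,\dots,n\}$ has at most $m:=\lceil H/\delta\rceil$ elements, and $d\le m\le2H/\delta$.

Within each residue class, Lemma 1.3 couples the observations to independent ones with $\eta=b(q)$. Only a single future observation enters each step. (See Barrera and Gobet (2021) for this use of the lemma.) By (2.1), the expected total number of mismatches is at most $nb(q)\le n\delta$. Hence the left side of (3.2) is at most $n\delta+qT$, where
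$$T:=E\sup_{D\in\mathcal D}\sum_{i=1}^m1_D(Z_i)$$
and the $Z_i$ are independent with law $P$.

The number $N$ of traces of $\mathcal D$ on $m$ points is at most $(em/d)^{2d}$. Since $m/d\le8\delta^{-1}\log(e/\delta)$, we have $\log(2N)\le KH$. With independent random signs $\epsilon_i$, symmetrization and Hoeffding's maximal inequality give
$$T\le m\delta+2E\sup_{D\in\mathcal D}\Big|\sum_i\epsilon_i1_D(Z_i)\Big|\le2H+K(HT)^{1/2}.$$
So $T\le KH$. As $qH\le2n\delta$, (3.2) holds. Proposition 3.1 now gives the Donsker property in the ergodic case.

For (4.2), let $x:=\Lambda(1)^{1/2}$, so that $\delta(x)=1$. Lemma 3.5 gives $\int_0^xh\le Kd^{1/2}(1+J(b))$. If $x\ge x_n$, use (3.3) together with
$$E\nu_n(C)^2\le1+2\sum_kb(k)\le K(1+J(b))^2$$
for one fixed $C$. If $x<x_n$, then $|\nu_n(C)|\le n^{1/2}\le xh(x)\le\int_0^xh$ for all $C$. □

**(4.4). EXAMPLE.** Let $X_t=\sum_{i\ge0}a_i\xi_{t-i}$ in $\mathbb R^p$, where the $a_i$ are square summable matrices and $a_0=I$. Let the $\xi_t$ be independent and identically distributed, centered and square integrable, with a density of bounded variation.

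Given the $\xi_t$, $t\le0$, the law of $X_k$ is a fixed law translated by $\sum_{i\ge k}a_i\xi_{k-i}$. Translation is Lipschitz in total variation, so
$$b(k)=O\Big(\big(\textstyle\sum_{i\ge k}\|a_i\|^2\big)^{1/2}\Big).$$
Thus every ε-Suslin VCC is a Donsker class if $\|a_i\|=O(i^{-\gamma})$ for some $\gamma>3/2$. No invertibility is needed.

For instance, take $p=1$, Gaussian $\xi_t$, and $\sum a_iz^i=(1-z)^{3/4}$. The spectral density has a zero of order $3/2$, so the sequence is not strongly mixing (Helson and Sarason (1967)).

## 5. Necessity of the condition

**(5.1). THEOREM.** *Let $a(k)\in[0,1]$ be nonincreasing with $J(a)=\infty$. There is a stationary ergodic sequence, with $P$ uniform on $[0,1]$, such that $b(k)\le a(k)$ for all $k$, $\sum b(k)<\infty$, and $\sup_\theta|\nu_n([0,\theta])|\to\infty$ in probability along a subsequence.*

The finite-dimensional laws converge in this example, by Theorem 1.4. The construction runs a bisection search that is invisible in the law of any one distant observation. Such searches are familiar from lower bounds for online learning of thresholds (Ben-David, Pál and Shalev-Shwartz (2009)).

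PROOF. *Step 1: weights.* If $a(k)$ does not tend to $0$, replace it by $\min(a(k),1/k)$. Put
$$p_j:=\tfrac12\big(a(2^j)-a(2^{j+1})\big),\qquad W_r:=\sum_{2^r\le j<2^{r+1}}2^jp_j .$$
Since
$$\sum_{k\ge2^i}a(k)\le\sum_{l\ge i}2^la(2^l)\le4\sum_{j\ge i}2^jp_j,$$
we have $J(a)\le2\sum_r\sum_{s\ge r}(2^rW_s)^{1/2}\le K\sum_s(2^sW_s)^{1/2}$.

Decrease the $p_j$ so that each $W_r$ is replaced by $\min(W_r,2^{-r})$. Then
$$\sum_r(2^rW_r)^{1/2}=\infty,\qquad\sum_rW_r\le2,\qquad p_j\le2^{-j},\qquad2\sum_{2^j>k}p_j\le a(k).\tag{5.2}$$
Divide $\{4,5,\dots\}$ into finite intervals $\Gamma_1,\Gamma_2,\dots$ with $\sum_{r\in\Gamma_g}(2^rW_r)^{1/2}\ge30g$.

*Step 2: cycles.* For $g\ge1$ let $n_g\ge2^{g+1}$ be an integer, to be fixed below. A *cycle of type* $g$ consists of *rounds*, performed in increasing order. They are indexed by the integers $i$ with $2^{r-4}\le i<2^{r-3}$ for some $r\in\Gamma_g$. Put $\alpha_i:=3^{-i-1}$. For each $j$ with $2^r\le j<2^{r+1}$, round $i$ contains
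$$m_{ij}:=\lfloor n_g2^{4-r}p_j2^{-j}/\alpha_i\rfloor$$
*blocks*, each of $2^j$ consecutive times.

Each block of round $i$ receives an independent Bernoulli variable $\xi$ with mean $\alpha_i$. Put $\zeta:=(\xi-\alpha_i)/(1-\alpha_i)$, so that
$$E\zeta=0,\qquad E|\zeta|=2\alpha_i,\qquad E\zeta^2=\alpha_i/(1-\alpha_i)\le2\alpha_i .$$
Let $\Delta_i$ be the sum, over the blocks of round $i$, of $\zeta$ times the block length.

The cycle keeps a current interval, initially $[\frac13,\frac23]$. In round $i$, let $I_i$ be its middle third. After the round, replace the current interval by its right third if $\Delta_i>0$, and by its left third otherwise. At most $i-1$ rounds precede round $i$, so $P(I_i)\ge\alpha_i$.

Given all the $\zeta$'s, the observations are independent. At a time $t$ in a block of round $i$, the observation has law
$$\kappa_t:=P+\zeta\,\big(P(\cdot\mid I_i)-P\big).$$
This equals $P(\cdot\mid I_i)$ or $(P-\alpha_iP(\cdot\mid I_i))/(1-\alpha_i)$, so it is a probability measure.

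Let $\theta$ be the midpoint of the final interval. Then $P([0,\theta]\mid I_i)-\theta$ equals $1-\theta\ge\frac13$ if $\Delta_i>0$, and $-\theta\le-\frac13$ otherwise. Therefore
$$\sum_{t\text{ in the cycle}}\big(\kappa_t([0,\theta])-\theta\big)\ge\frac13\sum_i|\Delta_i|.\tag{5.3}$$

As $n_g\to\infty$ with $g$ fixed, the finitely many variables $n_g^{-1/2}\Delta_i$ converge in law to independent centered normal variables. Their variances are $\sigma_i^2=2^{4-r}W_r/(1-\alpha_i)$, and
$$\sum_i\sigma_i\ge\frac14\sum_{r\in\Gamma_g}(2^rW_r)^{1/2}\ge7.5g,\qquad\sum_i\sigma_i^2\le2\sum_{r\ge4}2^{-r}=\frac14 .$$
The sum of their absolute values thus has mean at least $5g$ and variance at most $\frac14$. By Chebyshev's inequality we can fix $n_g$ so large that the cycle is nonempty and
$$\Pr\Big\{\sum_i|\Delta_i|\le3gn_g^{1/2}\Big\}\le1/g.\tag{5.4}$$

*Step 3: the stationary sequence.* A cycle of type $0$ is one observation with law $\kappa_t=P$. Concatenate independent cycles, choosing type $g\ge1$ with probability $1/n_g$ and type $0$ otherwise.

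Whenever round $i$ has blocks of length $2^j$, we have $i+1\le j/8$, so $1/\alpha_i\le2^{j/4}$. The mean cycle length $L$ therefore satisfies
$$1\le L\le1+\sum_jp_j2^{j/4}<\infty .$$
Let $\{X_t\}$ be the stationary version of this regenerative sequence. It is ergodic, being a factor of a tower of finite mean height over an independent sequence.

Let $\mathcal K$ be generated by the types and positions of the cycles. Let $\ell(t)$ be the length of the block containing $t$ and $\alpha(t)$ its parameter, with $\alpha(t)=0$ in cycles of type $0$. A given time lies in a block of length $2^j$ of round $i$ with probability $m_{ij}2^j/(n_gL)$. Summing over the $2^{r-4}$ relevant rounds gives
$$E\big[\alpha(t)1_{\{\ell(t)=2^j\}}\big]\le p_j.\tag{5.5}$$

Given $\mathcal K$, each $\zeta$ is centered and independent of the preceding blocks, which determine $I_i$. Hence $X_t$ has law $P$.

Now condition on $\mathcal K$, on $\mathcal F_0$, and on the $\zeta$'s of all blocks starting at or before time $0$. If $k$ lies in a block starting after $0$, or in a cycle of type $0$, the conditional law of $X_k$ is $P$. Otherwise $\ell(k)>k$, and the conditional law is $\kappa_k$, which is within $|\zeta|$ of $P$ in total variation. By Jensen's inequality, (5.5) and (5.2),
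$$b(k)\le2\sum_{2^j>k}p_j\le a(k),\qquad\sum_kb(k)\le2\sum_j2^jp_j<\infty .$$

*Step 4: divergence.* Put $n:=gn_g$. Let $\Omega_g\in\mathcal K$ be the event that the first cycle of type $g$ starting after time $0$ ends by time $n$. By Wald's identity, the mean time from the first regeneration to the end of this cycle is $n_gL$. So $\Pr(\Omega_g)\to1$.

On $\Omega_g$, take the point $\theta$ of this cycle and write $S_n(1_{[0,\theta]})=A_1+A_2+A_3$. Here $A_1$ is the left side of (5.3), and
$$A_2:=\sum_{t=1}^n\big(1_{\{X_t\le\theta\}}-\kappa_t([0,\theta])\big).$$
The term $A_3$ is the sum of $\kappa_t([0,\theta])-\theta$ over the times in $[1,n]$ outside the cycle.

By (5.3) and (5.4), $A_1\ge(gn)^{1/2}$ with probability tending to $1$. Given $\mathcal K$ and all the $\zeta$'s, the terms of $A_2$ are independent and centered, so $E[A_2^2;\Omega_g]\le n$. Given $\mathcal K$ and the selected cycle, $\theta$ is fixed and the contributions of the other blocks to $A_3$ are martingale differences. By (5.5),
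$$E[A_3^2;\Omega_g]\le\sum_{t=1}^nE[2\ell(t)\alpha(t)]\le2n\sum_j2^jp_j\le4n .$$
Hence $\nu_n([0,\theta])\ge g^{1/2}/2$ with probability tending to $1$. □

Theorems 4.1 and 5.1 together give the following.

**(5.6). COROLLARY.** *For a nonincreasing sequence $a(k)\in[0,1]$, the following are equivalent:*

(i) $J(a)<\infty$;

(ii) *every ε-Suslin VCC is a Donsker class for every stationary ergodic sequence with $b\le a$.*

*If $a(k)$ is of exact order $k^{-1}(\log k)^{-\gamma}$, they hold if and only if $\gamma>2$.*

## 6. Absolutely regular sequences

Theorem 4.1 does not reach all sequences with $\sum\beta(k)<\infty$. The next theorem does, since that condition implies both of its hypotheses.

**(6.1). THEOREM.** *If $\{X_t\}$ is stationary, $k\beta(k)\to0$ and $\sum c(k)<\infty$, then every ε-Suslin VCC $\mathcal C$ is a Donsker class.*

In this section $K$ may depend on $\mathcal C$ and on the law of $\{X_t\}$. Write $\|S_q\|:=\sup_{C\in\mathcal C}|S_q(1_C)|$, and note that $\|S_q\|\le q$.

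**(6.2). LEMMA.** *Under these hypotheses, $\Pr\{\|S_q\|>\eta q\}\le K\eta^{-7}/q$ for $q\ge1$ and $0<\eta\le1$.*

PROOF. For any $\ell$, apply Lemma 1.3 to the residue classes modulo $k=\lceil\ell^{1/3}\rceil$. Then (4.2) for independent observations gives
$$E\|S_\ell\|\le\ell\beta(k)+K(k\ell)^{1/2}\le K\ell^{2/3}.$$

We may assume $\eta q\ge40$. Put $\ell:=\lfloor\eta q/20\rfloor\ge\eta q/40$. Cut $\{1,\dots,q\}$ into $M\le40/\eta$ blocks of length $\ell$ and a shorter remainder. By Lemma 1.3, outside an event of probability $M\beta(\ell)\le K\eta^{-2}/q$, the odd blocks agree with independent copies, and so do the even blocks.

If $\|S_q\|>\eta q$, then at least five block sums have norm greater than $\eta\ell/2$. Otherwise $\|S_q\|\le\eta q/2+5\ell<\eta q$. Three of these five have the same parity. For the independent copies, Markov's inequality bounds the probability of this by
$$2M^3(K\ell^{-1/3}/\eta)^3\le K\eta^{-7}/q.\qquad\square$$

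PROOF OF THEOREM 6.1. *Step 1: variances.* We use a dominating measure as in Viennet (1997). Let $\mu_k$ be the variation measure of $\mathcal L(X_0,X_k)-P\otimes P$; its mass is $2c(k)$. Let $Q$ be $P$ plus the sum over $k\ge1$ of the two marginals of $\mu_k$. Then $Q$ is finite and $P\le Q\ll P$, so $d_P$ and $d_Q$ are uniformly equivalent. From $2|f(x)f(y)|\le f(x)^2+f(y)^2$ we obtain
$$ES_m(f)^2\le m\,Q(f^2)\tag{6.3}$$
for bounded $f$. The covariances of $f(X_t)$ are absolutely summable.

*Step 2: finite-dimensional laws.* Since $k\beta(k)\to0$, we can let $\varepsilon_n\to0$ so slowly that $p:=\lceil\varepsilon_nn^{1/2}\rceil$ and $q:=\lceil\varepsilon_n^2n^{1/2}\rceil$ satisfy $q\to\infty$ and $(n/p)\beta(q)\to0$. Divide $\{1,\dots,n\}$ into alternating blocks of lengths $p$ and $q$. By Lemma 1.3, the blocks of each kind agree with independent copies with probability tending to $1$.

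For bounded $f$, the independent short blocks have total variance $O(nq/p)=o(n)$ by (6.3). Each long block sum, and the remainder, is bounded by $O(p)=o(n^{1/2})$. Lindeberg's theorem gives the required normal limit.

*Step 3: reduction of* (1.2). Fix $s\ge1$, and for large $n$ put $a_j:=2^{-j}n^{1/2}$ and $q:=\lfloor a_s\rfloor\ge a_s/2$. Cut $\{1,\dots,n\}$ into blocks of length $q$. The remainder has norm at most $a_s$. The odd blocks and the even blocks can each be replaced by independent copies, outside an event of probability at most
$$(n/q)\beta(q)\le4^{s+1}q\beta(q)\to0 .$$
By symmetrization it is enough to prove the following. If $U_1,\dots,U_N$ are independent copies of $S_q$, with $N\le n/q$, and the $\epsilon_i$ are independent random signs, then
$$E\sup_{d_Q(C,D)\le2^{-s}}\Big|\sum_i\epsilon_iU_i(1_C-1_D)\Big|\le Kn^{1/2}\sum_{j\ge s}j2^{-j/2},\tag{6.4}$$
with $K$ independent of $s$ and $n$.

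By (4.3), choose maps $C\mapsto C_j\in\mathcal C$ with at most $e^{Kj}$ values and $d_Q(C,C_j)\le2^{-j}$. Blocks with $\|U_i\|=0$ contribute nothing. For the others, define $\rho_i\ge s$ by $a_{\rho_i+1}<\|U_i\|\le a_{\rho_i}$. Then
$$U_i(1_C)=U_i(1_{C_s})+\sum_{j>s}1_{\{\rho_i\ge j\}}U_i(1_{C_j}-1_{C_{j-1}})+\sum_{j\ge s}1_{\{\rho_i=j\}}U_i(1_C-1_{C_j}).\tag{6.5}$$

At level $j$ of the first sum, the signed summands are bounded by $2a_j$. By (6.3) their total variance is at most $3n2^{-j}$. Bernstein's maximal inequality bounds the expected maximum over $C$ by
$$K\big((jn2^{-j})^{1/2}+ja_j\big)\le Kn^{1/2}j2^{-j/2}.\tag{6.6}$$
The same bound, with $j=s$, applies to the differences $1_{C_s}-1_{D_s}$.

*Step 4: the last sum in* (6.5). We use a square root argument of the kind found in Giné and Zinn (1984). Fix $j\ge s$. Let $\mathcal H$ be the class of functions $1_C-1_D$ with $d_Q(C,D)\le2^{-j}$. Put $Y_i:=1_{\{\rho_i=j\}}U_i$ and
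$$Z:=E\sup_{f\in\mathcal H}\Big|\sum_i\epsilon_iY_i(f)\Big|,\qquad T:=E\sup_{f\in\mathcal H}\sum_iY_i(f)^2 .$$
Let $N_j$ be the number of $i$ with $\rho_i=j$. Lemma 6.2 with $\eta=a_{j+1}/q$ gives
$$EN_j\le K(n/q^2)(q/a_{j+1})^7\le K2^{9j}.$$

Condition on the blocks. Let $R$ be $N_jqP$ plus the sum of the point masses at the observations in these $N_j$ blocks. Then $R$ has mass $2qN_j$, and $\sum_i|Y_i(f)|\le R|f|$. By (4.3), $\mathcal H$ contains an $a_j$-net in $L^1(R)$ whose size has logarithm at most $K\log(e2^j(1+N_j))$. Apply Hoeffding's maximal inequality to this net. The Cauchy-Schwarz and Jensen inequalities then give
$$Z\le a_j+K(jT)^{1/2}.$$
Since $|Y_i(f)|\le2a_j$, symmetrization, contraction and (6.3) give
$$T\le n2^{-j}+Ka_jZ .$$
These two inequalities bound $Z$ by (6.6). Summing over $j$ proves (6.4), and hence (1.2). Total boundedness follows from (4.3). □

**(6.7). EXAMPLE.** Let the $U_t$ be uniform on $[0,1]$ and the $L_t$ identically distributed positive integers, all independent. Put $X_t:=(U_t,U_{t-L_t})$. Then
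$$c(k)\le\Pr(L_0=k)+\Pr(L_k-L_0=k),\qquad b(k)\le\Pr(L_0\ge k),$$
so $\sum c(k)<\infty$. Also
$$\beta(k)=\Pr\{L_t\ge t\text{ for some }t\ge k\}.$$
Indeed, off this event the future depends only on variables with positive index. On it, the future repeats a past coordinate, which has probability $0$ under the product law.

If $\Pr(L_0\ge t)$ is of order $t^{-2}(\log t)^{-1}$, then $\beta(k)$ is of order $(k\log k)^{-1}$. Theorem 6.1 applies although $\sum\beta(k)=\infty$. If it is of order $t^{-1}(\log t)^{-3}$, then $\beta(k)$ is only of order $(\log k)^{-2}$, and Theorem 4.1 still applies.
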